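# Anchored Central Path Equations and the Smoothed Complexity of Linear and Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take any linear program with $n$ variables and $m$ inequalities whose rows and objective have norm at most one. Add independent Gaussian noise of standard deviation $\sigma$ to every entry, where $n^{-3/4}\le\sigma\le n^{-1/2}$. We give an interior-point method that, in real arithmetic, returns an exact optimal pair or an exact infeasibility certificate after $\tilde O((n/\sigma)^{2/7})$ linear solves in expectation. When the noise in each row has small constant length, this is $\tilde O(n^{3/7})$, against $\tilde O(\sqrt n)$ for the best previous bound we know. The result rests on a deterministic theorem for solvable convex quadratic programs with constraint rows of norm at most one. Suppose the starting point is within a known distance $R$ of a primal–dual solution at which only $k$ constraints have both slack and multiplier below $t$. Then high accuracy is reached in $\tilde O(1+\sqrt k+(R/t)^{2/3})$ solves. The method follows strongly monotone central path equations whose regularization is centered at a moving anchor, and whose barrier ignores constraints that are far from degenerate.

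## 1 Introduction

We study the convex quadratic program (QP)

$$\min_{x,s}\ \tfrac12x^\top Px+c^\top x\quad\text{s.t.}\quad Ax+s=b,\quad s\ge0,\tag{1}$$

where $P\succeq0$ and $A\in\mathbb R^{m\times n}$ has rows $a_i^\top$. The case $P=0$ is a linear program (LP).

The cost of an interior-point method (IPM) is usually measured by the number of linear systems it solves. Up to logarithmic factors, the classical bound for LPs is $\sqrt m$ [1], and Lee and Sidford reduced it to $\sqrt n$ [2]. Observed counts are much smaller. Smoothed analysis was introduced to explain gaps of this kind, and for the simplex method it turns an exponential bound into a polynomial one [3]. For IPMs it has removed the condition number from the logarithm, but the square root has remained [4, 5]. We show that small noise also lowers the exponent.

Our starting point is the central path of Cummins, Santamaria and O'Donoghue [6]. They add a term $\mu u$, with $\mu$ the barrier parameter, that makes the path equations strongly monotone and the linear systems quasi-definite. To share a factorization between two steps, they center part of this term at a proximal anchor. We use these two devices to reduce the number of steps. A slowly moving anchor makes the path nearly straight in the Euclidean norm. Extrapolation then tracks every constraint that is far from degenerate, and only the remaining constraints need a barrier.

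We prove the following results.

- **A deterministic bound (Theorem 4.3).** Suppose $\|a_i\|\le1$ and the start is within distance $R$ of a KKT point. Let $k(t)$ count the constraints whose slack and multiplier at that point are both below $t$. For every $t>0$, a suitable parameter choice gives high accuracy in $\tilde O(1+\sqrt{k(t)}+(R/t)^{2/3})$ solves. The start need not be feasible or centered.

- **Smoothed LPs (Theorem 5.4).** For normalized data and $n^{-3/4}\le\sigma\le n^{-1/2}$, an exact solution or certificate is found in $\tilde O((n/\sigma)^{2/7})$ expected solves. No assumption is made on feasibility, degeneracy or conditioning of the unperturbed problem. The bound is polynomially below $\sqrt n$ whenever $\sigma\ge n^{-3/4+\Omega(1)}$.

- **Smoothed QPs and warm starts (Theorems 5.2 and 5.3).** In the same noise range, the same bound holds for solvable QPs, with additional logarithms of $\|P\|$ and of the solution norm. If only $b$ and $c$ are perturbed, so that sparsity is preserved, we obtain a bound in terms of $R/\sigma$.

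These are bounds on the number of solves in real arithmetic. They do not improve the matrix-multiplication-time bounds for dense LPs [7], and we prove no matching lower bound. Our path and algorithm differ from those of [6], and we do not analyze the solver described there.

**Structure:** Section 2 fixes definitions and the cost model. Section 3 introduces the path and bounds its deviation from the anchor's motion. Section 4 turns this bound into an algorithm, and Section 5 treats random perturbations. Longer proofs are collected in Appendix A.

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|y\|_D^2=y^\top Dy$, and $(\cdot)_+$ for the positive part. Constants in $O(\cdot)$ are absolute. The symbol $\tilde O$ hides powers of the logarithms specified in each theorem.

### 1.1 Related work

**Probabilistic analysis:** Ye [8] proved an $O(\sqrt m\log m)$ iteration bound for certain random LPs. In the smoothed setting, Spielman and Teng [4] analyzed finite termination, and Dunagan, Spielman and Teng [5] bounded Renegar's condition number. Together these give $O(\sqrt m\log(mn/\sigma))$ iterations. Our normalization of the rows is the one used for the simplex method [3, 9]. Lower bounds on slacks and multipliers appear in [4, 9]. Lemma 5.1 is a counting version of such bounds, and uses the leave-one-out count familiar from Clarkson's algorithm [10].

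**Regularization and smoothing:** Besides [6], our equations are related to the proximal method of multipliers [11] and its interior-point version [12]. The anchor follows a Halpern iteration [13] with constant weight. At $\mu=1$, our complementarity condition is the softplus smoothing of Chen and Mangasarian [14]. Reading off the active set from a path point follows Ye [15].

**Bounds below the square root:** Mądry [16] obtained the exponent $3/7$ for unit-capacity flows by reweighting the barrier. The exponent $2/3$ is that of ball-oracle acceleration for convex minimization [17], which applies to LPs with polynomial dependence on the accuracy. We obtain it from the classical firm nonexpansiveness of resolvents, and claim no novelty for extrapolating proximal iterates. Our corrector extends the nonlinearity outside a box, as in [18].

## 2 Preliminaries

### 2.1 Optimality and certificates

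Write $u=(x,y)$ and

$$F(u)=Mu+(c,b),\qquad M=\begin{bmatrix}P&A^\top\\-A&0\end{bmatrix}.$$

Since $u^\top Mu\ge0$, the map $F$ is monotone. A *KKT point* is a vector $u^\star$ with $F(u^\star)=(0,s^\star)$, $y^\star,s^\star\ge0$ and $y^{\star\top}s^\star=0$.

For an LP, a certificate of primal infeasibility is a vector $y\ge0$ with $A^\top y=0$ and $b^\top y<0$. A certificate of dual infeasibility is a vector $x$ with $Ax\le0$ and $c^\top x<0$.

### 2.2 Margins

The *margin* of constraint $i$ at a KKT point is $y_i^\star+s_i^\star$. Define

$$k(t)=\#\{i:y_i^\star+s_i^\star<t\},\qquad t_\star=\min_i(y_i^\star+s_i^\star),\qquad B=\{i:s_i^\star=0\}.$$

Call $u^\star$ *regular* if $x^\star$ is the only minimizer, $t_\star>0$, and the rows of $A_B$ are independent. A regular point is recovered from $B$ by solving

$$Px+A_B^\top y_B=-c,\qquad A_Bx=b_B.\tag{2}$$

To see that this system is nonsingular, let $(v,\lambda)$ be a kernel vector. Then $v^\top Pv=0$, so $Pv=0$ and $\lambda=0$. Hence $x^\star+\epsilon v$ is optimal for small $\epsilon$, which forces $v=0$.

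### 2.3 Cost model

A *solve* is one linear solve with (2) or with a quasi-definite matrix

$$\begin{bmatrix}P+\mu I&A^\top\\A&-D-\mu I\end{bmatrix},\qquad D\succ0\text{ diagonal}.\tag{3}$$

Between solves, the method performs $O(1)$ matrix–vector products and $O(m+n)$ scalar operations. The latter include exponentials, logarithms and inversion of the monotone function $Z_\mu$ defined below. All operations are exact.

## 3 Central path

Throughout Sections 3 and 4 we assume $\|a_i\|\le1$. For $\mu>0$ and an *anchor* $\tilde u=(\tilde x,\tilde y)$, consider

$$F(u)+\mu(u-\tilde u)=(0,s),\tag{4a}$$

$$(e^{y_i}-1)(e^{s_i}-1)=\mu,\qquad y_i,s_i>0.\tag{4b}$$

When $y_i$ and $s_i$ are small, (4b) is close to the usual condition $y_is_i=\mu$. When one of them is large, the other is exponentially small. In all cases $y_is_i\le\mu$.

We parametrize (4b) by

$$y_i=Y(p_i)=\log(1+e^{p_i}),\qquad s_i=S_\mu(p_i)=\log(1+\mu e^{-p_i}),$$

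and set $h_\mu=e^{-Y-S_\mu}$ and $Z_\mu=S_\mu-\mu Y$. Direct calculation gives

$$Y'=1-e^{-Y},\qquad S_\mu'=-(1-e^{-S_\mu}),\qquad Y'|S_\mu'|=\mu h_\mu,\tag{5}$$

and

$$|Z_\mu'(p)|=\frac{\mu}{\mu+e^p}+\frac{\mu e^p}{1+e^p}\ge\min\{1,\mu\},\qquad Y'+|Z_\mu'|+\sqrt{h_\mu}\ge1.\tag{6}$$

The last inequality holds because $\sqrt{h_\mu}\ge e^{-\max\{Y,S_\mu\}}$.

Given $x$, the second block of (4a) and condition (4b) are solved by

$$p_i(x)=Z_\mu^{-1}(b_i-a_i^\top x-\mu\tilde y_i).$$

We call the resulting $(p(x),y(x),s(x))$ the *completion* of $x$. The first block of (4a) becomes

$$r(x):=Px+c+A^\top y(x)+\mu(x-\tilde x)=0.$$

**Proposition 3.1 (Existence and error bounds).** System (4) has a unique solution $(x,y,s)$, which is smooth in $(\mu,\tilde u)$. For every $x'$,

$$\mu\|x'-x\|\le\|r(x')\|\le\Big(\|P\|+\mu+\frac m\mu\Big)\|x'-x\|,\qquad\|p(x')-p(x)\|_\infty\le\frac{\|x'-x\|}{\min\{1,\mu\}}.$$

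*Proof.* The Jacobian of $r$ is $P+\mu I+\sum_i\lambda_ia_ia_i^\top$, where $\lambda_i=Y'(p_i)/|Z_\mu'(p_i)|\in(0,1/\mu)$. Thus $r$ is the gradient of a strongly convex function with the stated constants. Smoothness follows from the implicit function theorem, and the bound on $p$ follows from (6). ∎

### 3.1 The effective barrier parameter

At a solution of (4), write

$$w=u-\tilde u,\qquad h_i=e^{-y_i-s_i},\qquad\nu=\sum_ih_i.$$

The quantity $\nu$ plays the role that $m$ plays for the logarithmic barrier. It is defined at the path point, but the margins of any KKT point control it.

**Proposition 3.2.** If $u^\star$ is a KKT point, every solution of (4) satisfies

$$\nu+(u-u^\star)^\top w\le2k(\log 6m)+1.\tag{7}$$

*Proof.* Monotonicity of $F$ and (4a) give

$$\mu(u-u^\star)^\top w\le(y-y^\star)^\top(s-s^\star).\tag{8}$$

It therefore suffices to bound the sum of $g_i=h_i+(y_i-y_i^\star)(s_i-s_i^\star)/\mu$. For every $i$ we have $g_i\le h_i+y_is_i/\mu\le2$.

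Suppose constraint $i$ has margin $\omega\ge\log6m$. By symmetry, assume $y_i^\star=\omega$ and $s_i^\star=0$. By (5), $h_i\le s_i/\mu$, so $g_i\le zs_i/\mu$ with $z=y_i-\omega+1$. If $z\le0$, then $g_i\le0$. Otherwise $e^{y_i}\ge2$, so $s_i/\mu\le1/(e^{y_i}-1)\le2e^{-y_i}$ and

$$g_i\le2ze^{-z}e^{1-\omega}\le2e^{-\omega}\le1/m.$$

Summing over $i$ proves (7). ∎

### 3.2 Moving the anchor

Fix a starting point $\hat u$ and an integer $K\ge2$. Assume that some KKT point satisfies

$$\hat y\ge0,\qquad\|\hat u-u^\star\|\le K^{3/2},\qquad k(\log6m)\le K^2.\tag{9}$$

Section 4 arranges this by rescaling. Set

$$\beta=\frac1K,\qquad\gamma=\frac1{13K},\qquad\eta=\frac1{100K},\qquad\mu_0=256m^2+4\|F(\hat u)\|.$$

At time $\theta\ge0$, let $u(\theta)$ solve (4) with $\mu(\theta)=\mu_0e^{-\gamma\theta}$ and anchor $\tilde u(\theta)$. The anchor is linear between consecutive integers, with

$$\tilde u(0)=\hat u,\qquad\tilde u(j+1)=(1-\beta)\check u_j+\beta\hat u.\tag{10}$$

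Here $\check u_j$ is any vector within distance $\eta$ of $u(j)$, which allows for inexact computation. The path is continuous and piecewise smooth. Using dots for derivatives in $\theta$, define its *energy density*

$$E(\theta)=\|\dot w\|^2+\sum_ih_i\dot p_i^2.$$

**Theorem 3.3 (Energy bound).** Under (9), we have $\|w(0)\|\le\frac12$ and, along the whole path,

$$\|u-u^\star\|\le3K^{3/2},\qquad\|w\|\le7\sqrt K,\qquad E\le K+1.$$

Moreover, for every integer $J\ge1$,

$$\int_0^JE(\theta)\,d\theta\le J+K.$$

See Appendix A.1 for the proof. The path may move at speed of order $\sqrt K$. Its velocity, however, differs from the known velocity of the anchor by only $O(1)$ on average. This factor of $\sqrt K$ is what allows a distance of $K^{3/2}$ to be covered in $\tilde O(K)$ steps.

## 4 Interior-point method

The method moves between path points by predicting the vector $p$ to constant accuracy in the maximum norm. A corrector then removes the remaining error with one factorization.

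### 4.1 Corrector

Fix $\mu$, $\tilde u$ and a prediction $\bar p$. Let $\psi=S_\mu\circ Y^{-1}$, so that (4b) reads $s_i=\psi(y_i)$. Let $\psi_i$ agree with $\psi$ on $[Y(\bar p_i-\frac12),Y(\bar p_i+\frac12)]$, and extend it to $\mathbb R$ by its tangent lines at the endpoints. Put

$$D_{ii}=\exp(1)\,|S_\mu'(\bar p_i)|/Y'(\bar p_i),\qquad\Psi(y)=(\psi_i(y_i))_i.$$

Starting from $y^0=Y(\bar p)$, iterate

$$\begin{bmatrix}P+\mu I&A^\top\\A&-D-\mu I\end{bmatrix}\begin{bmatrix}x^{l+1}\\y^{l+1}\end{bmatrix}=\begin{bmatrix}\mu\tilde x-c\\b-\mu\tilde y-Dy^l-\Psi(y^l)\end{bmatrix}.\tag{11}$$

**Lemma 4.1 (Correction).** Let $u$ solve (4), with parameter vector $p$. If $\|\bar p-p\|_\infty\le\frac12$, then $\|x^l-x\|\le\sqrt{2m}\,(1-e^{-2})^l$ for all $l\ge1$.

*Proof.* By (5), both $\log Y'$ and $\log|S_\mu'|$ are 1-Lipschitz. Hence $-\psi_i'\in[e^{-2}D_{ii},D_{ii}]$ everywhere. The hypothesis gives $\Psi(y)=s$, so $u$ is a fixed point of (11).

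Subtract the two equations, negate the second block, and take the inner product with $u^{l+1}-u$. Monotonicity gives

$$\mu\|u^{l+1}-u\|^2+\|y^{l+1}-y\|_D^2\le(1-e^{-2})\|y^{l+1}-y\|_D\,\|y^l-y\|_D.$$

Finally, $|y_i^0-y_i|\le\frac12e^{1/2}Y'(\bar p_i)$, so (5) yields $\|y^0-y\|_D^2\le\frac14e^2\mu m\le2\mu m$. ∎

Set $\mathrm{tol}=\eta\mu\min\{1,\mu\}/(2\sqrt m)$. We run (11) up to the first $l\ge1$ for which

$$\Big(\|P\|+\mu+\frac m\mu\Big)\sqrt{2m}\,(1-e^{-2})^l\le\mathrm{tol}.$$

We *accept* $x^l$, together with its completion, if $\|r(x^l)\|\le\mathrm{tol}$. By Proposition 3.1 and $0<Y'<1$, every accepted point $(\check u,\check p)$ satisfies

$$\|\check u-u\|\le\eta,\qquad\|\check p-p\|_\infty\le\eta.\tag{12}$$

By Lemma 4.1, acceptance is guaranteed when $\|\bar p-p\|_\infty\le\frac12$.

### 4.2 Predictor

Let $[\theta_0,\theta_1]\subseteq[j,j+1]$, and let $(\check u,\check p)$ be accepted at $\theta_0$. Translate this point along with the anchor:

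$$(\bar x,\bar y)=\check u+\tilde u(\theta_1)-\tilde u(\theta_0).$$

With $\mu$ and $\tilde y$ evaluated at $\theta_1$, define the intervals

$$I_i=\Big\{q\in\mathbb R:\ |Y(q)-\bar y_i|\le\tfrac1{12},\ \ |Z_\mu(q)-(b_i-a_i^\top\bar x-\mu\tilde y_i)|\le\tfrac1{12}\Big\}.$$

Let $\bar p_i$ be the point of $I_i$ nearest to $\check p_i$. If $I_i$ is empty, set $\bar p_i=\check p_i$.

**Lemma 4.2 (Prediction).** If $\int_{\theta_0}^{\theta_1}\sqrt E\le\frac1{20}$, then $\|\bar p-p(\theta_1)\|_\infty\le\frac12$.

*Proof.* We have

$$\|(\bar x,\bar y)-u(\theta_1)\|\le\eta+\|w(\theta_1)-w(\theta_0)\|\le\tfrac1{12}.$$

Since $\|a_i\|\le1$, it follows that $p_i(\theta_1)\in I_i$. Let $p^\circ$ be the projection of $p_i(\theta_0)$ onto $I_i$, so that $|p^\circ-\bar p_i|\le\eta$.

The segment from $p^\circ$ to $p_i(\theta_1)$ lies in $I_i$. Hence $Y'$ and $|Z_\mu'|$ each integrate over it to at most $\frac16$. The segment is also covered by the trajectory $p_i(\theta)$, and $h_\mu\le e^\gamma h_{\mu(\theta)}$ for $\theta\in[\theta_0,\theta_1]$. Hence $\sqrt{h_\mu}$ integrates over it to at most $e^{\gamma/2}/20$. By (6),

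$$|\bar p_i-p_i(\theta_1)|\le\eta+\tfrac13+\tfrac1{20}e^{\gamma/2}<\tfrac12.\qquad∎$$

### 4.3 Algorithm and complexity

**Algorithm 1 (Anchored predictor–corrector).** The inputs are $\hat u$, $R$, $K$ and $\varepsilon$.

1. Multiply $b$, $c$ and $\hat u$ by $K^{3/2}/R$, and set the parameters of Section 3.2.
2. Run the corrector at $\theta=0$ with $\bar p=p(\hat x)$.
3. Let $J$ be the first integer with $\mu(J)\le\varepsilon/4$. For $j=0,\dots,J-1$, define $\tilde u(j+1)$ by (10) from the accepted point at $j$, and call Advance$(j,j+1)$.
4. Undo the scaling and return the accepted point at $J$.

The routine Advance$(\theta_0,\theta_1)$ runs the predictor and corrector for $\theta_1$. If the result is rejected, it calls itself on the first half of the interval and then on the second.

**Theorem 4.3 (Deterministic complexity).** Suppose that $\|a_i\|\le1$, that $\hat y\ge0$, and that a KKT point satisfies $\|\hat u-u^\star\|\le R$, where $R>0$. Let $0<\varepsilon\le1$, and let $K\ge2$ be an integer such that, for some $t>0$,

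$$K\ge\max\Big\{\sqrt{k(t)},\ \Big(\frac{R\log6m}{t}\Big)^{2/3}\Big\}.$$

Put $L=\log\big(mK(2+\|P\|+\|F(\hat u)\|/R)/\varepsilon\big)$. Algorithm 1 uses $O(KL^2)$ factorizations and $O(KL^3)$ solves, and returns $(x,y,s)$ with

$$y,s>0,\qquad\|F(x,y)-(0,s)\|\le\varepsilon R,\qquad y_is_i\le\varepsilon R^2.$$

If $\varepsilon\le(t_\star/(50mKR))^2$, then $\{i:y_i>s_i\}=B$. If in addition $u^\star$ is regular, one solve with (2) returns it exactly.

See Appendix A.2 for the proof. Taking $t$ large recovers the classical $\tilde O(\sqrt m)$ bound. At the other extreme, a warm start with $R=O(t_\star)$ needs only polylogarithmically many solves.

## 5 Smoothed analysis

We call an array *$\sigma$-smoothed* if its entries are independent Gaussians with variance $\sigma^2$ and arbitrary means.

Two genericity facts will be used throughout. First, if $b$ is smoothed, then almost surely the rows active at any point are independent, since a dependence would force $b$ into one of finitely many hyperplanes determined by $A$. In particular, multipliers are unique and at most $n$ constraints are active. Second, if $c$ is smoothed, then almost surely there is at most one minimizer. This holds because the minimizers form the subdifferential of a convex conjugate at $-c$.

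Let $\ell=2+\sqrt{2\log m}$, and let $\mathcal U$ be the event that (1) has exactly one minimizer.

**Lemma 5.1 (Few small margins).** Let $P$ be fixed and let $0<t\le1/(2\ell)$.

*(i)* Suppose $A$ is fixed, $(b,c)$ is $\sigma$-smoothed, and $\alpha=\max\{1,\max_i\|a_i\|\}$. Then

$$\mathbb E\big[\mathbf 1_{\mathcal U}\,\#\{i:y_i^\star+s_i^\star\le t\sigma/\alpha\}\big]\le32n\ell t.$$

*(ii)* Suppose $c$ is fixed, $(A,b)$ is $\sigma$-smoothed with $\sigma\le1$, and $\alpha=\max\{1,\max_i\|(a_i,b_i)\|\}$. On $\mathcal U'=\mathcal U\cap\{y^\star\ne0\}$, define the relative margins

$$\omega_i=\frac{s_i^\star}{\|(x^\star,1)\|}+\frac{y_i^\star}{\|y^\star\|}.$$

Then $\mathbb E\big[\mathbf 1_{\mathcal U'}\,\#\{i:\omega_i\le t\sigma/\alpha\}\big]\le32n\ell t$.

See Appendix A.3 for the proof. Letting $t\downarrow0$ shows that the KKT point is almost surely regular on the respective events.

### 5.1 Perturbed right-hand side and objective

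**Theorem 5.2.** Fix $P$ and $A$ with $\|a_i\|\le1$, and let $(b,c)$ be $\sigma$-smoothed. For $R>0$ and $0<\delta<1$, there are explicit choices of $\varepsilon$ and

$$K=O\Big(\log(6m)\Big[1+\Big(\frac{nR}{\delta\sigma}\Big)^{2/7}+\Big(\frac R\sigma\Big)^{2/3}\Big]\Big)$$

such that the following holds with probability at least $1-\delta$. From every $\hat u$ with $\hat y\ge0$ that lies within $R$ of a KKT point, Algorithm 1 followed by (2) returns that point in $\tilde O(K)$ solves. The hidden logarithms are of $2+m+n+R/\sigma+1/\delta+\|P\|+\|F(\hat u)\|/R$.

*Proof.* Put $t=R\log(6m)/(\sigma K^{3/2})$. Choose the least integer $K\ge2$ with

$$t\le\frac1{2\ell},\qquad32n\ell t\le\frac{\delta K^2}2.$$

This $K$ has the stated size. By Lemma 5.1(i) and Markov's inequality, outside an event of probability $\delta$, any KKT point is regular and satisfies

$$k(t\sigma)\le K^2,\qquad t_\star\ge\frac{\delta\sigma}{64n\ell}.$$

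Apply Theorem 4.3, with $\varepsilon$ determined by this lower bound on $t_\star$. ∎

### 5.2 Fully perturbed problems

When $A$ is also perturbed, the margins scale with the norm of the solution, and the polynomial dependence on $R$ disappears. The *standard model* takes $(A,b,c)$ to be $\sigma$-smoothed, with

$$n\ge2,\qquad\|\mathbb E(a_i,b_i)\|\le1,\qquad\|\mathbb Ec\|\le1,\qquad n^{-3/4}\le\sigma\le n^{-1/2}.\tag{13}$$

The following routine removes the need to know any parameter.

**Routine Search.** First try (2) with $B=\emptyset$. Then consider *trials* indexed by powers of two $(K,R_x,R_y,\varepsilon)$, with $K\ge2$ and $\varepsilon\le1$. With $\alpha$ as in Lemma 5.1(ii), a trial substitutes

$$x=R_xx',\qquad y=R_yy',\qquad s=\alpha R_xs',$$

which gives the data

$$(P',A',b',c')=\Big(\frac{R_xP}{\alpha R_y},\ \frac A\alpha,\ \frac b{\alpha R_x},\ \frac c{\alpha R_y}\Big).$$

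It runs Algorithm 1 with $\hat u=0$ and $R=2$, solves (2) for the set $\{i:y_i'>s_i'\}$, and checks the KKT conditions. A singular system counts as a failure.

Let the *height* $H$ of a trial be one plus the largest absolute value of its four binary exponents. For $T=1,2,4,\dots$, run each trial with a budget of $\lfloor T/H^5\rfloor$ solves. Stop at the first verified KKT point.

**Theorem 5.3 (Smoothed QPs).** Fix $P\succeq0$ and assume the standard model. For $\Lambda\ge2+\|P\|$, let $\mathcal E_\Lambda$ be the event that (1) has a KKT point of norm at most $\Lambda$. On this event Search almost surely returns an exact KKT point. Its number of solves $N$ satisfies

$$\mathbb E[N\mathbf 1_{\mathcal E_\Lambda}]\le(n/\sigma)^{2/7}\log^{O(1)}(2mn\Lambda).$$

**Theorem 5.4 (Smoothed LPs).** Let $P=0$ and assume the standard model. There is a randomized algorithm, consisting of three interleaved runs of Search, that almost surely returns an exact optimal primal–dual pair or an exact certificate of primal or dual infeasibility. Its expected number of solves is at most

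$$(n/\sigma)^{2/7}\log^{O(1)}(2mn).$$

Both theorems are proved in Appendix A.3.

Writing $\sigma=\epsilon/\sqrt n$, so that the noise in each row has length about $\epsilon$, the bound becomes $\tilde O(n^{3/7}\epsilon^{-2/7})$ for $n^{-1/4}\le\epsilon\le1$. Larger noise reduces to $\epsilon=1$ by rescaling the data. For $\sigma\le n^{-3/4}$ we obtain no improvement on [2].

## 6 Conclusion

Centering a strongly monotone regularization at a moving anchor divides the work of an IPM into two parts. Constraints with margin below $t$ cost $\sqrt{k(t)}$ solves, and all the others together cost $(R/t)^{2/3}$, up to logarithms. Gaussian noise makes small margins rare. Balancing the two costs gives $\tilde O((n/\sigma)^{2/7})$ expected solves for LPs in the model (13).

We do not know whether the exponent $2/7$ is optimal, or whether noise below $n^{-3/4}$ still permits fewer than $\sqrt n$ solves. An extension to semidefinite cones would need a replacement for (4b), whose analysis here is coordinatewise.

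## A Proofs

### A.1 Proofs for Section 3

**Proof of Theorem 3.3.** Let $v_j=\tilde u(j+1)-\tilde u(j)$ be the velocity of the anchor on $[j,j+1]$.

*Initial point.* Take the inner product of (4a) with $w$ at $\theta=0$. Since $\hat y\ge0$,

$$\mu_0\|w\|^2\le y^\top s+\|w\|\,\|F(\hat u)\|.$$

The inequality $e^z-1\ge z^2/2$ for $z\ge0$ gives $y_is_i\le2\sqrt{\mu_0}$. Thus $\|w\|^2\le\frac18+\frac14\|w\|$, and $\|w(0)\|\le\frac12$. In particular, $\|v_0\|\le\frac12+\eta\le\sqrt K$.

*Distance to the solution.* By (7) and (9), at all times

$$\|u-u^\star\|^2\le\|\tilde u-u^\star\|^2+2(u-u^\star)^\top w\le\|\tilde u-u^\star\|^2+\tfrac92K^2.\tag{14}$$

We claim that $\|\tilde u(j)-u^\star\|^2\le6K^3$ for all $j$. This holds for $j=0$. If it holds for $j$, then (14) and $\|\check u_j-u(j)\|\le\eta$ give $\|\check u_j-u^\star\|^2\le6K^3+5K^2$. By convexity,

$$\|\tilde u(j+1)-u^\star\|^2\le(1-\beta)(6K^3+5K^2)+\beta K^3\le6K^3.$$

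The bound extends to non-integer times by convexity. Hence

$$\|u-u^\star\|\le3K^{3/2},\qquad\|\check u_j-\hat u\|\le4K^{3/2}.\tag{15}$$

*A differential inequality.* Differentiating (4a) on $(j,j+1)$ gives

$$M\dot u+\mu\dot w-\gamma\mu w=(0,\dot s).$$

We have $\dot y_i=Y'(p_i)\dot p_i$ and $\dot s_i=S_\mu'(p_i)(\dot p_i+\gamma)$. Taking the inner product with $\dot u$ and using (5) yields

$$\dot u^\top\dot w+\sum_ih_i\dot p_i(\dot p_i+\gamma)\le\gamma\dot u^\top w.$$

Since $\dot u-\dot w=v_j$, we have $2\dot u^\top\dot w=\|\dot u\|^2+\|\dot w\|^2-\|v_j\|^2$. Also,

$$2\dot p_i(\dot p_i+\gamma)\ge\dot p_i^2-\gamma^2,\qquad2\gamma\dot u^\top w\le\beta\|\dot u\|^2+\gamma^2K\|w\|^2.$$

Combining these facts,

$$(1-\beta)\|\dot u\|^2+E\le\|v_j\|^2+\gamma^2(\nu+K\|w\|^2).$$

At any time when $\|w\|\le7\sqrt K$, inequalities (7) and (15) give $\nu\le24K^2$. Since $73\gamma^2K^2<\frac12$, at such times

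$$(1-\beta)\|\dot u\|^2+E\le\|v_j\|^2+\tfrac12.\tag{16}$$

*Induction on $j$.* Suppose $\|v_j\|^2\le K$. From (10),

$$w(j)=(u(j)-\check u_j)+v_j+\beta(\check u_j-\hat u),$$

so $\|w(j)\|\le\eta+5\sqrt K$. For as long as $\|w\|\le7\sqrt K$ on $[j,j+1]$, inequality (16) bounds $\|\dot w\|$ and gives

$$\|w\|\le\eta+5\sqrt K+\sqrt{K+\tfrac12}<7\sqrt K.$$

By continuity, this bound and (16) hold on the whole interval. In particular, $E\le K+1$ and $\|\dot u\|^2\le3K$ there.

Next, $v_{j+1}=(1-\beta)(\check u_{j+1}-\check u_j)$. By Jensen's inequality,

$$\|\check u_{j+1}-\check u_j\|^2\le\int_j^{j+1}\|\dot u\|^2+4\eta\sqrt{3K}+4\eta^2\le\int_j^{j+1}\|\dot u\|^2+\tfrac12.$$

Integrating (16) therefore gives

$$\|v_{j+1}\|^2\le(1-\beta)\Big(\|v_j\|^2+1-\int_j^{j+1}E\Big).$$

The right side is at most $(1-\beta)(K+1)\le K$, which closes the induction. The same inequality implies

$$\int_j^{j+1}E\le\|v_j\|^2-\|v_{j+1}\|^2+1.$$

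Summing over $j<J$ completes the proof. ∎

### A.2 Proofs for Section 4

**Proof of Theorem 4.3.** After scaling, every margin that was at least $t$ is at least $\log6m$. Hence (9) holds.

Since $\|w(0)\|\le\frac12$ and $\mu_0\ge1$, Proposition 3.1 and Lemma 4.1 show that the initial correction is accepted. By (12), accepted points are admissible in (10). The bounds of Theorem 3.3 on $[j,j+1]$ involve only $\check u_0,\dots,\check u_j$, so they are available when Advance$(j,j+1)$ is called.

*Number of solves.* We have $K\le J=O(KL)$. Since $E\le K+1$, Lemma 4.2 limits the recursion depth to $O(\log K)$. At any one depth, the rejected intervals have disjoint interiors, and each satisfies $\int\sqrt E>\frac1{20}$. Their number is therefore at most

$$20\int_0^J\sqrt E\le20\sqrt{J(J+K)}=O(J).$$

So there are $O(J\log K)=O(KL^2)$ calls to the corrector. Each uses one factorization and $O(L)$ solves, because $|\log\mu|=O(L)$ throughout.

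*Accuracy.* At the final accepted point,

$$F(\check u)-(0,\check s)=(r(\check x),0)-\mu(\check u-\tilde u).$$

This vector has norm at most $8\mu\sqrt K$, and $\check y_i\check s_i\le\mu\le\varepsilon/4$. Undoing the scaling gives the stated bounds.

*Identification.* By (8) and Theorem 3.3, the exact path point at time $J$ satisfies

$$\sum_i(y_i^\star s_i+s_i^\star y_i)\le\mu(m+21K^2)\le22mK^2\mu.$$

Every scaled margin is at least $K^{3/2}t_\star/R$. The hypothesis on $\varepsilon$ gives $\sqrt\mu\le t_\star/(100mKR)$.

If $y_i^\star>0$, it follows that $s_i\le\sqrt\mu/4$. Then $e^{s_i}-1\le\sqrt\mu/2$, so $p_i\ge\frac12\log\mu+\log2$. By (12), $\check p_i>\frac12\log\mu$, which is equivalent to $\check y_i>\check s_i$. The case $s_i^\star>0$ is symmetric. The last claim follows from Section 2.2. ∎

### A.3 Proofs for Section 5

**Proof of Lemma 5.1.** We first record a Gaussian estimate. If $G\sim N(\zeta,1)$ and $0<\tau\le1/\ell$, then

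$$\Pr(0\le G\le\tau)\le e^2\ell\tau\min\{\Pr(G<0),\Pr(G>0)\}+\tau/m.\tag{17}$$

Indeed, if $|\zeta|\ge\ell-1$, the density is at most $1/m$ on $[0,\tau]$. Otherwise it varies by a factor of at most $e^2$ on $[-1/\ell,1/\ell]$.

*Inactive constraints.* Condition on all data except $(a_i,b_i)$. Let $x^{(i)}$ be the minimizer of the problem without constraint $i$, whenever it exists and is unique. Then $b_i-a_i^\top x^{(i)}$ is Gaussian, with standard deviation $\sigma$ in case (i) and $\sigma\|(x^{(i)},1)\|$ in case (ii). On $\mathcal U\cap\{s_i^\star>0\}$, convexity shows that $x^{(i)}$ is defined and equals $x^\star$.

Almost surely, at most $n+1$ indices $i$ have $x^{(i)}$ defined and violating constraint $i$. There are two cases.

- If the full problem is infeasible, Helly's theorem gives an infeasible subsystem of at most $n+1$ constraints. It must contain every such index.
- If it is feasible and some $x^{(i)}$ exists, it is bounded below and so has a minimizer. Every such index is active at that minimizer.

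Apply (17) with $\tau=t$ and sum over $i$. Inactive constraints contribute at most $e^2\ell t(n+1)+t$ to either expectation.

*Active constraints, case (ii).* Condition on $(a_i,b_i)$. For $j\ne i$, decompose orthogonally

$$(a_j,b_j)=(a_j^\perp,b_j^\perp)+g_j(a_i,b_i),$$

and condition also on the perpendicular parts. The $g_j$ remain independent Gaussians with standard deviation $\sigma/\|(a_i,b_i)\|$.

Consider the problem with constraint $i$ turned into an equality. Its constraints can be written as

$$a_i^\top x=b_i,\qquad(a_j^\perp)^\top x\le b_j^\perp\quad(j\ne i),$$

so it does not depend on the $g_j$. If it has a minimizer, let $\lambda$ and $y_{-i}$ be its almost surely unique multipliers in this representation. In the original representation, the multiplier of constraint $i$ is

$$G_i=\lambda-\sum_{j\ne i}g_jy_j.$$

This is conditionally Gaussian, with standard deviation $\sigma_i=\sigma\|y_{-i}\|/\|(a_i,b_i)\|$.

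If $G_i>0$, these multipliers belong to a KKT point of the full problem. By uniqueness of its multipliers, at most $n$ indices have $G_i>0$. Conversely, if $i$ is active at $x^\star$, then $y_i^\star=G_i$ and $y_{-i}^\star=y_{-i}$.

Suppose that $i$ is active, $y^\star\ne0$ and $\omega_i\le t\sigma/\alpha$. Then $y_i^\star\le\|y^\star\|/4$, so $\|y^\star\|\le2\|y_{-i}\|$. Hence $\sigma_i>0$ and $0\le G_i\le2t\sigma_i$. By (17) with $\tau=2t$, active constraints contribute at most $2e^2\ell tn+2t$.

*Active constraints, case (i).* A zero row is almost surely not active. For $a_i\ne0$, write $c=c^\perp+ga_i$ with $c^\perp\perp a_i$, and condition on $b$ and $c^\perp$. On the hyperplane $a_i^\top x=b_i$, the variable $g$ changes the objective only by a constant. The multiplier of the equality is thus $G_i=\lambda-g$, with standard deviation $\sigma/\|a_i\|\ge\sigma/\alpha$. The same argument gives the same bound.

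In both cases the total is at most $4e^2n\ell t+3t\le32n\ell t$. ∎

**Proof of Theorem 5.3.** Put

$$t=\frac{\sigma^{-4/7}n^{-3/7}}{2\ell},$$

which is at most $1/(2\ell)$ by (13). On $\mathcal U'$, let $k$ count the indices with $\omega_i\le t\sigma/\alpha$, and define

$$K_0=2+\sqrt k+\Big(\frac{4\alpha^2\log6m}{t\sigma}\Big)^{2/3},$$

$$V=2mn+\alpha+\|P\|+\|c\|+\|u^\star\|+\frac1{\|y^\star\|}+\frac1{\min_i\omega_i}.$$

Consider the trial in which $K$, $R_x$ and $R_y$ are the least powers of two not below $K_0$, $\|(x^\star,1)\|$ and $\|y^\star\|$, respectively. The scaled KKT point has norm at most $2$ and margins at least $\omega_i/(2\alpha)$. Theorem 4.3 applies with threshold $t\sigma/(2\alpha^2)$. For a suitable $\varepsilon=V^{-O(1)}$, this trial succeeds within $O(K_0\log^3V)$ solves, and its height is $O(\log V)$.

There are $O(H^3)$ trials of height $H$, so stage $T$ costs $O(T)$ solves. Consequently,

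$$N=O(K_0\log^8V)\quad\text{almost surely on }\mathcal U'.\tag{18}$$

Every fixed moment of $\alpha$ is at most $\log^{O(1)}(2mn)$, by (13) and Gaussian concentration. Lemma 5.1(ii), applied conditionally on $c$, therefore gives

$$\mathbb E[\mathbf 1_{\mathcal U'}K_0^2]\le(n/\sigma)^{4/7}\log^{O(1)}(2mn).\tag{19}$$

Call a random variable *tame* on an event if, for all $0<\delta<\frac12$, the probability that the event occurs and the variable exceeds $(mn\Lambda/\delta)^{O(1)}$ is at most $\delta$. Sums and products of tame variables are tame. Every fixed moment of $\log(2+X)$, for $X$ tame and restricted to the event, is at most $\log^{O(1)}(2mn\Lambda)$.

We check that $V$ is tame on $\mathcal E_\Lambda\cap\mathcal U'$. The variables $\alpha$ and $\|c\|$ have Gaussian tails. Lemma 5.1(ii) handles $1/\min_i\omega_i$. Lemma 5.1(i), applied conditionally on $A$, handles $1/\|y^\star\|\le1/t_\star$. The required bound on this event now follows from (18), (19) and Cauchy–Schwarz.

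On the rest of $\mathcal E_\Lambda$, almost surely $y^\star=0$ and the KKT point is regular. Then $B=\emptyset$, and the first test in Search succeeds. ∎

**Proof of Theorem 5.4.** We use tameness with $\Lambda=2$. Let $\rho_P$ and $\rho_D$ be the Frobenius distances from the data to a change of feasibility status for

$$Ax\le b\qquad\text{and}\qquad A^\top y+c=0,\ y\ge0,$$

respectively. We use the following tail bound of Dunagan, Spielman and Teng [5]. If the mean of $(A,b,c)$ has Frobenius norm at most one and $\sigma\le(mn)^{-1/2}$, then for $0<\delta<\frac12$,

$$\Pr\Big(\max\Big\{\frac{\|(A,b)\|_F}{\rho_P},\frac{\|(A,c)\|_F}{\rho_D}\Big\}>\Big(\frac{mn}{\sigma\delta}\Big)^{O(1)}\Big)\le\delta.$$

It applies after dividing our data by $\sqrt{m+1}$. Since $1/\|A\|_F$ is tame, so is $1/\rho$, where $\rho=\min\{\rho_P,\rho_D\}$.

We interleave Search on three problems, one for each case below, and stop at the first verified optimal pair or certificate. Each problem has smoothed constraint rows and at most $n+1$ variables. Thus (18) and (19) hold for each, with the same $t$. It suffices to show that, in its own case, each problem has a unique minimizer that yields the required output, and that $V$ is tame. Only $\|u^\star\|$ and $1/\|y^\star\|$ need further argument.

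*Case 1: both systems are feasible.* Use the LP itself. For all $x$ and all $y\ge0$,

$$\|A^\top y\|+(b^\top y)_+\ge\rho\|y\|,\qquad\|(Ax)_+\|+(c^\top x)_+\ge\rho\|x\|.$$

Otherwise, a rank-one change of size less than $\rho$ would turn $y$ or $x$ into a certificate. At the optimum these inequalities give

$$\rho\|y^\star\|\le\|c\|+(b^\top y^\star)_+,\qquad\rho\|x^\star\|\le\|b\|+(c^\top x^\star)_+.$$

Since $c^\top x^\star=-b^\top y^\star$, one of the positive parts vanishes. This bounds one norm, hence the optimal value, and hence the other norm, all by tame variables. Finally, $\|y^\star\|\ge\|c\|/\|A\|$.

*Case 2: the primal is infeasible.* Let $\bar g=1+\sqrt{2\log4m}$. Draw independent $g_i\sim N(\bar g,\sigma^2)$, resampling the vector until all entries lie in $[1,2\bar g]$. This conditions on an event of probability at least $\frac12$, so it at most doubles our probability and expectation bounds. Use the problem

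$$\min_{x,\xi}\ \xi\quad\text{s.t.}\quad Ax-\xi g\le b.$$

Its optimal value satisfies $0<\xi^\star\le\|b\|$. Almost surely its objective vector is not in the span of any $n$ constraint rows. Hence $n+1$ multipliers are positive, and the minimizer is unique.

The multipliers satisfy $A^\top y^\star=0$, $g^\top y^\star=1$ and $b^\top y^\star=-\xi^\star$. Thus $y^\star$ is a certificate, and $1/\|g\|\le\|y^\star\|\le1$. A rank-one change shows that $\|(Ax-b)_+\|\ge\rho\|(x,1)\|$ for every $x$. Therefore $\|x^\star\|\le\|b\|\,\|g\|/\rho$.

*Case 3: the dual is infeasible.* Let $\hat c=c/\|c\|$, and let the columns of $W$ be an orthonormal basis of $c^\perp$, chosen as a function of $c$. Use the problem

$$\min_z\ \tfrac12\|z\|^2\quad\text{s.t.}\quad AWz\le A\hat c.$$

Conditionally on $c$, its constraint data are $\sigma$-smoothed. By Farkas' lemma it is feasible, and its unique minimizer $z$ gives the certificate $Wz-\hat c$. If its multiplier vector $y^\star$ is zero, then $z=0$ and the first test in Search succeeds. Assume therefore that $y^\star\ne0$.

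A rank-one change shows that $\|A^\top y+\tau c\|\ge\rho\|(y,\tau)\|$ for $y\ge0$ and $\tau>0$. By continuity this also holds for $\tau=0$. Stationarity and complementarity give

$$A^\top y^\star=-Wz-\|z\|^2\hat c.$$

Taking $\tau=\|z\|^2/\|c\|$, we obtain $\|z\|\ge\rho\|(y^\star,\tau)\|$. Hence

$$0<\|z\|\le\|c\|/\rho,\qquad\|y^\star\|\le\|c\|/\rho^2.$$

Since $z\ne0$, the origin is infeasible, so $a_i^\top\hat c<0$ for some $i$. That constraint gives $\|z\|\ge|a_i^\top\hat c|/\|A\|$. Stationarity gives $\|z\|\le\|A\|\,\|y^\star\|$, and therefore

$$\frac1{\|y^\star\|}\le\frac{\|A\|^2}{\min_i|a_i^\top\hat c|}.$$

The right side is tame, because conditionally on $c$ each $a_i^\top\hat c$ is Gaussian with variance $\sigma^2$.

The three cases cover all outcomes, and interleaving multiplies the number of solves by at most three. ∎
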